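# Exponentially Late Convergence of a Potential-Reduction Method on Degenerate Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Tütüncü's primal-dual variant of the Iri-Imai method reduces the duality gap of a linear program in polynomially many iterations, and its iterates converge Q-quadratically even on degenerate problems. We show that these two properties cannot be combined into a polynomial bound for the iterates. We work in exact arithmetic, with potential parameter $\rho\ge 4n+2$ and a starting point on the central path.

There are problems with $n$ variables and $O(\log n)$-bit entries on which the iterates converge to a vertex but stay at distance at least $3/4$ from it for $2^{\Omega(n)}$ iterations. This holds whenever each step covers at least a certain absolute fraction of the distance to the boundary. For step rules that take at least the fraction $1-\sqrt{\text{gap}}$ in unobstructed iterations, as the rule $1-\text{gap}$ does, we prove two further results. Approximating one coordinate of the limit is PosSLP-hard. Also, after exponentially many iterations of superlinear decrease, the gap can stall for $n^{\Omega(1)}$ consecutive iterations.

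## 1 Introduction

This article concerns the point to which an interior-point method converges, and the time it takes to get there. The problems have the form

$$(LP)\qquad \min\ c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge 0,\tag{1}$$

where $x\in\mathbb R^n$, the data are rational, and $A$ has full row rank.

Tütüncü [17] analyzed a potential-reduction method for (1) that imposes no neighborhood of the central path. Two of his results are relevant here. From a well-centered start, the duality gap falls by a factor $\varepsilon$ within $O(n\ln\frac1\varepsilon)$ iterations. Moreover, the iterates converge Q-quadratically, even if the problem is degenerate. Their limit is the analytic center of some face of the optimal set, and in his experiments it was almost always a vertex.

The second result is asymptotic, which leads to the following question: Can the number of iterations needed to come close to the limit be bounded by a polynomial in the size of the input? If the primal-dual solution is unique, it can, because Hoffman's bound converts a small gap into a small distance. The question is therefore about degenerate problems, the class for which [17] was written.

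The answer is negative. We prove three results, under step-size conditions stated in Section 2.

1. On a problem with $34m+65$ variables, every *long-step* run from a given central point converges to a vertex, and is still far from it after $2^m$ iterations (Theorem 5.1).
2. For *fast* runs, deciding whether a given variable tends to $0$ or to $2$ is PosSLP-hard (Theorem 5.2).
3. On a problem of size polynomial in $m$, every fast run from a given central point has $m$ consecutive iterations, after iteration $2^m$, that together remove at most half of the gap (Theorem 5.3).

Here PosSLP is the problem of deciding whether an integer, built from $1$ by a given sequence of additions, subtractions and multiplications, is positive [2]. The sum-of-square-roots problem reduces to it; see [4] for further evidence of its difficulty. None of our results contradicts the theorems of [17] or affects the time needed to find a nearly optimal point.

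Our starting point is an observation in the proof of Lemma 5.4 of [17]. Near the analytic center of an optimal face, one iteration roughly doubles the distance from that center. A displacement of size $2^{-2^m}$ thus needs about $2^m$ iterations to become visible. We make the algorithm produce such a displacement from short data. Redundant constraints cause the Newton steps to multiply and add small displacements, one layer of an arithmetic circuit per iteration. The coupling between layers is proportional to the square of the objective value, so it switches itself off and leaves the results to be doubled.

Three lines of earlier work are close to this one. The first is the analysis of the Iri-Imai method [9] on degenerate problems by Tsuchiya [15], which [17] extends to the primal-dual direction of [16]. These analyses do not bound the length of the transient. The predictor-corrector method is also quadratically convergent on degenerate problems [10, 18], but more is known about it. Its iterates converge to the analytic center of the optimal set [8], which can be approximated in polynomial time, and Monteiro and Tsuchiya [11] give a non-asymptotic doubly logarithmic bound for its gap.

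The second line consists of iteration lower bounds. Those of Powell [12] and of Bertsimas and Luo [3] for potential-reduction methods are polynomial. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [1] for path-following methods uses exponentially long numbers. All of these concern the objective value. Ours concerns the iterates, and it is exponential with short numbers.

The third line studies the complexity of predicting an algorithm's behavior, as Disser and Skutella [5] and Fearnley and Savani [7] did for the simplex method. Producing tiny numbers by repeated squaring and simulating circuits with them are familiar devices in PosSLP reductions; see [6, 14]. The new ingredient here is a linear program whose Newton steps perform these operations.

Section 2 recalls the method and Section 3 constructs the problems. Section 4 analyzes the search directions, and Section 5 proves the three theorems. We conclude in Section 6. The proof of the main lemma is deferred to Section 7.

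We write $e$ for the vector of ones, $X$ for the diagonal matrix of $x$, and $\|\cdot\|$ for the 2-norm. The index $k$ counts iterations. *All constants hidden in $O(\cdot)$ are absolute*: they depend neither on the problem nor on $\rho$ or $k$.

## 2 The Primal-Dual Iri-Imai Method and Its Step Sizes

A pair $(x,s)>0$ is strictly feasible if $Ax=b$ and $s-c\in\mathcal R(A^T)$. Its gap is $g=x^Ts$, and its Tanabe-Todd-Ye potential [13] is

$$\Phi_\rho(x,s)=\rho\ln g-\sum_i\ln(x_is_i).$$

We assume $\rho\ge4n+2$, as does the complexity theorem of [17].

The method moves along the Newton direction for $\exp\Phi_\rho$. Let $\Xi$ and $\Sigma$ be the orthogonal projections onto $\mathcal N(AX)$ and $\mathcal R(S^{-1}A^T)$. Put $\nu=XSe/g$ and

$$\beta_1=\nu^T(\Xi+\Sigma)\nu,\qquad\beta_2=\nu^T(\Xi+\Sigma)e,\qquad\beta_3=e^T(\Xi+\Sigma)e\le 2n.$$

At every point that we encounter, $\rho\beta_1>1$. Define

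$$\omega=\frac{\rho(1-\beta_2)}{\rho\beta_1-1},\qquad q^x=\Xi(e+\omega\nu),\qquad q^s=\Sigma(e+\omega\nu).\tag{2}$$

By Proposition 2.1 of [17], the Newton direction is $-(Xq^x,Sq^s)$ divided by the positive number $\rho-\beta_3-1+\omega(1-\beta_2)$. We absorb this number into the step size and write a step as

$$x^+=x-\alpha Xq^x,\qquad s^+=s-\alpha Sq^s,\qquad g^+=(1-\alpha\Gamma)g,\qquad \Gamma=\beta_2+\omega\beta_1.\tag{3}$$

The boundary is reached at $\alpha_{\max}=1/\bar q$, where $\bar q$ is the largest entry of $(q^x,q^s)$. We write $\alpha=\tau\alpha_{\max}$.

A *run* is an infinite sequence of strictly feasible points generated by (3) with $0<\tau_k<1$. Algorithm 1 of [17] asks for $\tau_k=1-\Theta(g_k)$, together with a decrease of $0.04$ in the potential. The following definition leaves room for safeguards.

**Definition 2.1** *An iteration is* clear *if the step to the boundary would leave a gap of at most $g_k^{3/2}$. A run is* fast *if $\tau_k\ge1-\sqrt{g_k}$ in every clear iteration. It is* long-step *if $\tau_k\ge\tau_*$ in every clear iteration, where $\tau_*<1$ is an absolute constant fixed in Section 3.*

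Our starting points have $g_0\le n^{-9}$. Hence any rule with $1-\tau_k\le\Lambda g_k$ and $\Lambda\le n^4$ produces fast runs. The next proposition relates fast runs to the potential.

**Proposition 2.1** *Consider a clear iteration with $g\le(4n+2)^{-2}$. The choice $\tau=1-g$ decreases $\Phi_\rho$ by at least $1$. Any $\tau\in(0,1)$ that minimizes $\Phi_\rho$ along the direction satisfies $\tau\ge1-\sqrt g$.*

**Proof:**
Let $rg$ be the gap at the boundary, so that $0\le r\le\sqrt g$. The change in the potential is

$$\rho\ln(1-\tau+\tau r)-\sum_{i=1}^{2n}\ln(1-\tau t_i),\qquad\text{with all } t_i\le1.$$

For $\tau=1-g$ this is at most

$$\Big(\frac\rho2-2n\Big)\ln g+\rho\sqrt g\le\frac{\rho(\ln g+1)}{4n+2}\le-1.$$

At a stationary point, $\rho(1-r)/(1-\tau+\tau r)\le2n/(1-\tau)$. Thus $(\rho(1-r)-2n)(1-\tau)\le2nr$, which gives $1-\tau\le r$. □

An exact line search therefore yields a fast run, provided that it never lands exactly on an optimal solution.

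## 3 A Family of Degenerate Problems

### 3.1 Circuits

A *circuit* has layers of gates $V_0,\dots,V_J$. The layer $V_0$ consists of one gate $o_0$, of value $1$. For $j\ge1$, each gate $v\in V_j$ has one or two *terms* $(\pi,u,u')$, with $\pi=\pm1$ and $u,u'\in V_{j-1}$. Its value is

$$\operatorname{val}(v)=\frac12\sum_{\text{terms of }v}\pi\operatorname{val}(u)\operatorname{val}(u')\in[-1,1].$$

Each such layer contains a *unit gate* $o_j$, whose two terms both equal $(1,o_{j-1},o_{j-1})$. For some $j_0\ge1$, the layers $V_0,\dots,V_{j_0}$ contain nothing else. We set $p=J-j_0$ and $V=V_1\cup\dots\cup V_J$. By induction, every value is an integer multiple of $2^{1-2^p}$.

Each term of a gate $v$ determines a triple $(v,u,u')$. Let $d_v$ be the number of occurrences of $v$ in all these triples, counted with multiplicity, and let $d=\max_{v\in V}d_v$.

### 3.2 The Linear Program

We fix two absolute constants: a large integer $K_0$, and a small number $\eta_*$ that is the reciprocal of an integer. The hidden constants below do not depend on them, and we assume without further comment that they satisfy the finitely many conditions that arise. Put $\tau_*=1-\eta_*/2$.

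Let $1/\gamma$ be an integer no smaller than $K_0d$. Unless stated otherwise, $\gamma=1/(K_0d)$. Let $\delta=\eta_*^4n^{-10}$, where $n$ is the number of variables listed below.

We describe the affine space $\{x:Ax=b\}$ by parameters $w$ and $\xi_v$, $v\in V$, with the convention

$$\xi_{o_0}=\delta-w.$$

The components of $x$ are as follows.

- The *objective variable* is $x_0=w$.
- Each $v\in V$ has two *box variables* $1\pm\xi_v$.
- Each $v\in V$ has $N_v=8(d-d_v)$ pairs of *padding variables* $1\pm\gamma\xi_v$.
- Each term $(\pi,u,u')$ of each gate $v$ has sixteen *coupling variables*
$$1+\gamma(\sigma_1\xi_v+\sigma_2\xi_u+\sigma_3\xi_{u'}+\sigma_4w+\sigma_5w),\qquad\sigma\in\{\pm1\}^5,\quad\sigma_1\cdots\sigma_5=-\pi.\tag{4}$$

The objective is to minimize $w$, so $c$ is the unit vector $e_0$. We call this the *plain* problem of the circuit. In the *stiff* problem, used only for Theorem 5.3, $N_v$ is increased by $\gamma^{-4}$ for every $v\in V_J$, and these gates are called stiff.

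The variables $x_0$ and $1+\xi_v$ determine the parameters, and each remaining variable contributes one row to $Ax=b$. The primal optimal set is the cube $w=0$, $\xi\in[-1,1]^V$. The padding and coupling variables are positive on this cube. By complementarity, the only dual optimal solution is $s=c$.

The space $\mathcal N(A)$ is spanned by $a=\partial x/\partial w$ and the vectors $a^v=\partial x/\partial\xi_v$. The dual equations are therefore

$$a^Ts=1,\qquad (a^v)^Ts=0\quad(v\in V).\tag{5}$$

At a feasible point with $w\le\delta$, each coupling variable has $|a_i|\le4\gamma$ and $x_i\ge1-5\gamma$. Hence

$$a_0=1,\qquad|a_i|\le x_i\quad(i\ne0).\tag{6}$$

Let $x^0$ be the point with $w=\delta$ and $\xi=0$, and put

$$s^0=\mu(X^0)^{-1}e,\qquad 1/\mu=a^T(X^0)^{-1}e\ge1/\delta-n.$$

For fixed $\sigma_4$ and $\sigma_5$, each of $\sigma_1,\sigma_2,\sigma_3$ takes both signs equally often in (4). The box and padding variables also cancel in pairs, so $s^0$ satisfies (5). Thus $(x^0,s^0)$ lies on the central path and $g_0\le2n\delta$.

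All runs start at this point. For our choices of $\gamma$, every entry of $A$, $b$, $c$, $x^0$ and $s^0$ has $O(\log n)$ bits.

## 4 Analysis of the Search Directions

### 4.1 The Objective Variable and the Dual Variables

Call a strictly feasible point *admissible* if $w\le\delta$ and $g\le2n\delta$. At such a point $\sqrt g\le\eta_*^2$. The first lemma is a version of Theorem 4.1 of [17] for our problems. It holds uniformly, no matter how close $\xi$ is to the boundary of the cube.

**Lemma 4.1** *At an admissible point, $w\le 2g$ and $\rho\beta_1\ge2$. Each of the numbers $|q_0^x-1|$, $|q_0^s|$, $|q^s_i-1|$ for $i\neq0$, and $|\Gamma-1|$ is at most $\sqrt g/10$.*

**Proof:**
By (5) and (6), $|s_0-1|\le g$ and $\|Sa-s_0e_0\|\le g$. In particular, $w\le g/s_0\le2g$.

The vector $r=wX^{-1}a$ lies in the range of $\Xi$, and $\|r-e_0\|\le\sqrt n\,w$. Hence $\|\Xi e_0-e_0\|\le\sqrt n\,w$ and $(\Xi e)_0=1+O(ng)$. Since $\Xi X(s-c)=0$, we have $\Xi\nu=(w/g)\Xi e_0$. Therefore

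$$\nu^T\Xi e=w/g+O(ng).$$

The vector $r'=S^{-1}(s-c)=e-e_0/s_0$ lies in the range of $\Sigma$. From $\Sigma Sa=0$ we obtain $\|\Sigma e_0\|\le2g$. Thus $\Sigma e$ is within $O(g)$ of $r'$ in norm, and also within $O(g)$ of $e-e_0$. As $\nu^Tr'=1-w/g$, it follows that $\beta_2=1+O(ng)$.

Next, $\nu^Tr+\nu^Tr'=1$ and $\|r\|^2+\|r'\|^2\le n+1$. The Cauchy-Schwarz inequality gives $\beta_1\ge1/(n+1)$. Consequently $\rho\beta_1\ge2$ and $|\omega|\le2|1-\beta_2|/\beta_1$, so that

$$\|\omega(\Xi\nu,\Sigma\nu)\|=|\omega|\sqrt{\beta_1}=O(n^{3/2}g),\qquad\Gamma=1+O(ng).$$

All the numbers in the statement are thus $O(n^{3/2}g)$, and the choice of $\delta$ completes the proof. □

Since $q_0^x$ and $\Gamma$ are positive, every step decreases $w$ and $g$. Hence all iterates of every run are admissible, and $\alpha_k\le3/2$. It also follows that every fast run is long-step.

### 4.2 The Gate Variables

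A dot denotes the derivative with respect to $\alpha$ in (3), taken at $\alpha=0$. For example, $\dot w=-q_0^xw$ and $\xi_v^+=\xi_v+\alpha\dot\xi_v$.

Let $G_v=-(a^v)^TX^{-1}e$ be the derivative of the barrier $-\sum_i\ln x_i$ with respect to $\xi_v$. The vector $X^{-1}a^v$ lies in the range of $\Xi$, and it is orthogonal to $\nu$ by (5). Therefore

$$\dot G_v=-(a^v)^TX^{-1}q^x=G_v.\tag{7}$$

The dual variables influence these equations only through $\dot w$.

The sixteen variables (4) contribute $\psi_\pi(\gamma t)$ to the barrier, where $t=(\xi_v,\xi_u,\xi_{u'},w,w)$ and

$$\psi_\pi(t)=-\sum_{\sigma_1\cdots\sigma_5=-\pi}\ln(1+\sigma^Tt).$$

Summing a monomial in $\sigma$ over these sign vectors gives $16$ if all five exponents are even, $-16\pi$ if all are odd, and $0$ otherwise. Expanding the logarithm, we find

$$\partial_i\psi_\pi(t)=t_iE_i(t)+\pi\,U_i(t)\prod_{l\ne i}t_l,\qquad E_i(0)=16,\quad U_i(0)=384.$$

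The functions $E_i$ and $U_i$ are analytic near the cube $\|t\|_\infty\le1/10$ and even in each argument. It follows that

$$G_v=\varphi_v'(\xi_v)+h_v\xi_v+F_v,\qquad\varphi_v(t)=-\ln(1-t^2)-N_v\ln(1-\gamma^2t^2),$$

where

$$h_v=\gamma^2\sum E_i(\gamma t),\qquad F_v=\gamma^5w^2\sum\pi\,\xi_{v'}\xi_{v''}\,U_i(\gamma t).$$

Both sums run over the $d_v$ occurrences of $v$. In each summand, $i$ is the position of the occurrence, and $v',v''$ are the other two members of its triple.

Solving (7) for $\dot\xi_v$ gives the basic equation

$$\dot\xi_v=\lambda_v\xi_v+f_v,\qquad\lambda_v=\frac{\varphi_v'(\xi_v)/\xi_v+h_v-\dot h_v}{\varphi_v''(\xi_v)+h_v},\qquad f_v=\frac{F_v-\dot F_v}{\varphi_v''(\xi_v)+h_v},\tag{8}$$

with $\varphi_v'(t)/t$ extended continuously to $t=0$. We split $f_v=f_v^{\rm own}+f_v^{\rm arg}$. The first part comes from the terms of $v$ itself, and the second from the terms in which $v$ is an argument.

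The padding ensures that $H_j=\varphi_v''(0)+16\gamma^2d_v$ is the same for all $v\in V_j$. It equals $2+16\gamma^2d$, plus $2\gamma^{-2}$ in a stiff layer. Finally, put

$$\kappa_j=768\gamma^5/H_j,\qquad z_j=\max_{v\in V_j}|\xi_v|,\qquad y_j=\max_{v\in V_j}|\dot\xi_v|.$$

**Lemma 4.2** *At an admissible point, the following hold for $j\ge1$ and $v\in V_j$.*

*(a) $|\dot\xi_v|\le2$. Moreover, if every stiff gate $u$ has $|\xi_u|\le1/4$, then $q_i^x\le1$ for all $i\ne0$.*

*(b) $1/(\varphi_v''(\xi_v)+1)\le\lambda_v\le1.01$, and*

$$|\lambda_v-1|\le\frac2{H_j}\Big(\frac{12\,\xi_v^2}{(1-\xi_v^2)^2}+|\dot h_v|\Big),\qquad|\dot h_v|=O(\gamma^4)\sum|t_l\dot t_l|.\tag{9}$$

*The last sum runs over the five arguments of each occurrence of $v$.*

*(c) $|f_v|\le w^2$, and*

$$|f_v^{\rm own}|=O\big(\kappa_jw^2z_{j-1}(z_{j-1}+y_{j-1})\big),\qquad|f_v^{\rm arg}|\le w^2(z_j+y_j).\tag{10}$$

**Proof:**
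The Taylor series of $\varphi_v$ is even and has nonnegative coefficients. Hence $2\le\varphi_v''(0)\le\varphi_v'(t)/t\le\varphi_v''(t)$.

(a) Put $R_v=h_v\xi_v+F_v$ and $y=\max_{u\in V}|\dot\xi_u|$. Since $|\dot w|\le 2w$, equation (7) gives

$$\varphi_v''\dot\xi_v=\varphi_v'+R_v-\dot R_v,\qquad|R_v-\dot R_v|=O(d\gamma^2)(1+y).$$

Thus $y\le1+O(d\gamma^2)(1+y)$, and so $y\le2$. In turn, $|R_v-\dot R_v|\le1/4$ and $|\dot\xi_v|\le|\xi_v|+1/8$.

The inequality $q_i^x\le1$ means $-\dot x_i\le x_i$. It now follows for the padding and coupling variables, and for the box variables of stiff gates. For any other gate, $N_v\le8d$, and

$$\varphi_v''\dot\xi_v\le\frac1{1-\xi_v}-\frac1{1+\xi_v}+O(d\gamma^2)+\frac14\le\frac1{1-\xi_v}.$$

As $\varphi_v''\ge(1-\xi_v)^{-2}$, we get $\dot\xi_v\le1-\xi_v$. Symmetrically, $-\dot\xi_v\le1+\xi_v$.

(b) Evenness gives $\partial_lE_i(t)=O(|t_l|)$, which proves the bound on $\dot h_v$. In particular $|\dot h_v|\le0.01$. Also $8\gamma^2d_v\le h_v\le1$, so the denominator in (8) is at least $H_j/2$. The remaining claims follow from these facts, from $N_v\gamma^4\le2$, and from the identity

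$$\varphi_v''(t)-\frac{\varphi_v'(t)}t=\frac{4t^2}{(1-t^2)^2}+\frac{4N_v\gamma^4t^2}{(1-\gamma^2t^2)^2}.$$

(c) Apply the product rule to each summand of $F_v$, using $|\dot w|\le2w$ and (a). There are at most two own summands, and both of their $\xi$-factors belong to $V_{j-1}$. Each other summand has one factor in $V_j$ and one in $V_{j+1}$. It therefore contributes $O(\gamma^5w^2(z_j+y_j))$, and there are at most $d$ of these. □

### 4.3 Propagation Through the Layers

From now on we consider a long-step run. Let $T$ be the first $k$ at which some stiff gate has $|\xi_v^k|>1/4$. If there is no such $k$, as in a plain problem, let $T=\infty$. Define

$$\eta_k=\eta_*^{(3/2)^k}\ \text{ if the run is fast},\qquad\eta_k=\eta_*\ \text{ otherwise}.$$

**Lemma 4.3** *Every iteration $k<T$ is clear and satisfies*

$$\max\big\{|\alpha_k-1|,\ |\dot w_k/w_k+1|,\ w_k,\ w_{k+1}/w_k,\ g_{k+1}/g_k\big\}\le\eta_k.\tag{11}$$

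*In a fast run, $2\sqrt{g_k}\le\eta_k$ for every finite $k\le T$.*

**Proof:**
Lemmas 4.1 and 4.2(a) give $|\bar q-1|\le\sqrt g/10$. Hence both $\Gamma/\bar q$ and $q_0^x/\bar q$ are at least $1-\sqrt g/5$. So the iteration is clear, and the left side of (11) is at most $1-\tau_k+\sqrt{g_k}\le\eta_*$.

In a fast run this bound is at most $2\sqrt{g_k}$. Then $g_{k+1}\le2g_k^{3/2}$, that is, $2\sqrt{g_{k+1}}\le(2\sqrt{g_k})^{3/2}$. Since $2\sqrt{g_0}\le\eta_*$, induction completes the proof. □

On a plain problem, the rule $\tau_k=1-g_k$ therefore meets the requirements of Algorithm 1 of [17] in every iteration. The potential decreases by Proposition 2.1. The step size in the scaling of [17] is at least $\alpha_k(\rho-2n-1)>1/5$.

**Lemma 4.4** *For every gate $v$, $\sum_{k<T}|\dot\xi_v^k|=O(1)$. If $T=\infty$, then $w_k\to0$, $s^k\to c$, and $\xi_v^k$ converges to $-1$, $0$ or $1$ for each $v\in V$.*

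**Proof:**
By (11), $\sum_{k<T}w_k\le1$, which settles the gate $o_0$. For $v\in V$, (8) gives

$$\alpha_k\lambda_v^k|\xi_v^k|\le|\xi_v^{k+1}|-|\xi_v^k|+\alpha_k|f_v^k|.$$

Sum over $k<T$, using $|f_v^k|\le w_k^2$ and $1/2\le\alpha_k\le3/2$. This gives $\sum\lambda_v^k|\xi_v^k|=O(1)$, and the first claim follows.

If $T=\infty$, then $\xi_v^k$ converges and $\lambda_v^k\xi_v^k\to0$. The lower bound on $\lambda_v$ in Lemma 4.2(b) excludes a nonzero limit in $(-1,1)$.

Finally, let $\bar x$ be the point with $w=0$ and $\xi_v=0$ for all $v\in V$. From $(x-\bar x)^T(s-c)=0$ we get $\bar x^Ts\le g$. Since $g_k\to0$, we have $s_i^k\to0$ for $i\neq0$, and $s_0^k\to1$ by (5). □

The main lemma says that layer $j$ stays exactly at zero until iteration $j$. That iteration writes the values of its gates on a tiny common scale, and the later forcing terms are small on that scale.

**Lemma 4.5** *There is an absolute constant $K_1\ge1$, independent of $\eta_*$, with the following property. Suppose that $\theta:=K_13^p\eta_{j_0-1}\le1$. Then $z_j^k=0$ for $k\le\min(j,T)$. Moreover, if $1\le j\le J$ and $j<T$, then with $C_j=\xi_{o_j}^{j+1}$, for all $v\in V_j$:*

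*(a) $0<C_j\le\delta^{2^j}$ and $|\xi_v^{j+1}-\operatorname{val}(v)\,C_j|\le\theta C_j$;*

*(b) $z_j^k\le\frac12\,4^{k-j}C_j$ for finite $k$ with $j<k\le T$;*

*(c) $|f_v^k|\le\eta_j^{\,k-j}C_j$ for $j<k<T$.*

**Proof:**
See Section 7. □

We take $\eta_*\le1/(18K_1)$. The hypothesis $\theta\le1$ then holds whenever $p=0$. It also holds for a fast run with $j_0\ge2p+1$, because in that case

$$3\theta\le(9K_1\eta_*)^{2^p}\le2^{-2^p}.\tag{12}$$

**Corollary 4.1** *Suppose that $\theta\le1$. Then $T>2^J$, and $z_J^k\le1/4$ for all $k\le2^J$. If $T=\infty$, then $\xi^k_{o_j}\to1$ for all $j\ge1$, and $\xi_v^k\to\operatorname{sign}\operatorname{val}(v)$ for every $v\in V_J$ with $|\operatorname{val}(v)|>3\theta$.*

**Proof:**
Since $\delta\le1/4$, Lemma 4.5 gives $z_J^k\le1/4$ for $k\le\min(2^J,T)$. This forces $T>2^J$.

Now let $T=\infty$ and $v\in V_j$. By part (c), $\sum_{k>j}\alpha_k|f_v^k|\le2\eta_jC_j$. The term $\lambda_v\xi_v$ in (8) always points away from zero. So if $|\xi_v^{j+1}|>2\eta_jC_j$, then $\xi_v^k$ keeps its sign and stays bounded away from zero.

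This condition holds for the unit gates. By part (a) and $\eta_J\le\theta$, it also holds for the stated gates of $V_J$, with the sign of $\operatorname{val}(v)$. Lemma 4.4 identifies the limits. □

## 5 Lower Bounds

We begin with the number of iterations needed to approach the limit.

**Theorem 5.1** *For every $m\ge2$ there are a linear program with $n=34m+65$ variables and a point on its central path, both with $O(\log n)$-bit entries, with the following property. For every $\rho\ge4n+2$, every long-step run from this point converges to the same vertex $(x^*,s^*)$ of the optimal set, and*

$$\|x^k-x^*\|_\infty\ge3/4\qquad\text{for all }k\le2^m.$$

**Proof:**
Take the plain problem of the circuit that consists only of unit gates, with $J=j_0=m$. Each gate of $V$ contributes $34$ box and coupling variables. Here $d=6$, and only $o_m$ is padded, with $64$ variables. Together with $x_0$ this gives the stated $n$.

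Since $p=0$ and $T=\infty$, Lemma 4.4 and Corollary 4.1 apply. The limit is the vertex $w=0$, $\xi=e$, $s=c$. For $k\le2^m$, the variable $1+\xi_{o_m}^k$ is at most $5/4$, while its limit is $2$. □

One might hope to compute the limit without running the algorithm. The next result shows that this is at least as hard as PosSLP.

**Theorem 5.2** *Given a straight-line program computing an integer $Z$, one can construct in polynomial time a linear program, a rational point on its central path, and an index $i$ with the following property. For every $\rho\ge4n+2$, every fast run from this point converges, and*

$$\lim_{k\to\infty}x_i^k=\begin{cases}2&\text{if }Z>0,\\0&\text{if }Z\le0.\end{cases}$$

*Hence it is PosSLP-hard to approximate a coordinate of the limit with error less than $1$.*

**Proof:**
Extend the program so that it computes $Z_0=1,Z_1,\dots,Z_p$ with $Z_p=2Z-1\ne0$. Let $j_0=2p+1$.

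We build a circuit whose layer $j_0+l$ represents each of $Z_0,\dots,Z_l$ as a ratio $P/Q$ of two gate values, with $Q>0$. For $l=0$, the unit gate serves as both. To carry a pair to the next layer, multiply each member by the unit gate. The sum, difference and product of $P/Q$ and $P'/Q'$ are represented by

$$\big(\tfrac12(PQ'\pm P'Q),\ \tfrac12QQ'\big)\qquad\text{and}\qquad\big(\tfrac12PP',\ \tfrac12QQ'\big).$$

The circuit has $O(p^2)$ gates, so its plain problem can be written down in polynomial time.

Let $v\in V_J$ be the numerator of $Z_p$. Its value has the sign of $Z_p$, and $|\operatorname{val}(v)|\ge2^{1-2^p}>3\theta$ by (12). Let $x_i$ be the box variable $1+\xi_v$, and apply Lemma 4.4 and Corollary 4.1. □

In both theorems, the gap of a fast run decreases superlinearly in every iteration and gives no sign of the delay. With stiff gates, the delay reaches the gap as well.

**Theorem 5.3** *For every $m\ge1$ there are a linear program with $n\le(2m)^{O(1)}$ variables and a point on its central path, both with $O(\log n)$-bit entries, with the following property. For every $\rho\ge4n+2$, every fast run from this point has an index $k>2^m$ such that*

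$$g_k\le2^{-(3/2)^{2^m}}\qquad\text{and}\qquad g_{k+m}\ge g_k/2.$$

**Proof:**
Let $M=2^p$ be the least power of two with $M\ge120m$, and let $j_0=\max(m,2p+1)$. Give layer $j_0+l$ the values $i/2^l$ for $1\le i\le2^l$. These are obtained from

$$\frac i{2^l}=\frac12\Big(\frac{\lceil i/2\rceil}{2^{l-1}}\cdot1+\frac{\lfloor i/2\rfloor}{2^{l-1}}\cdot1\Big),$$

where a zero term is omitted. Take the stiff problem with $\gamma=1/(K_0dM^2)$. Its size is polynomial in $m$.

By (12) and Corollary 4.1, $T>2^J\ge2^m$. Also $T<\infty$, since otherwise the stiff gate $o_J$ would tend to $1$. By Lemma 4.3, the first asserted inequality holds for every $k\ge T$. We will show that the gates of $V_J$ grow in proportion and obstruct the steps one after another.

Define $L_{J+1}=C_J$ and $L_{k+1}=(1+\alpha_k)L_k$. For $v\in V_J$, put $r_v^k=\xi_v^k/L_k$. As long as $|r_v^k|\le2$, equation (8) gives

$$|r_v^{k+1}-r_v^k|\le2|\lambda_v^k-1|+|f_v^k|/L_k.\tag{13}$$

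*Before time $T$.* Here $|\xi_v^k|\le1/4$ and $H_J\ge2\gamma^{-2}$. So (9) gives

$$|\lambda_v^k-1|=O(\gamma^2)\big(|\xi_v^k|+|\dot h_v^k|\big).$$

In particular $\lambda_v^k\ge1/2$, whence $|\xi_v^k|\le2(|\dot\xi_v^k|+w_k^2)$. Lemma 4.4 and the second part of (9) now yield $\sum_{k<T}|\lambda_v^k-1|=O(\gamma^2)$. By Lemma 4.5(c), $\sum_{J<k<T}|f_v^k|/L_k\le2\theta$. Summing (13), and using Lemma 4.5(a) and (12), we obtain

$$|r_v^k-\operatorname{val}(v)|\le2^{-M}+O(\gamma^2)\le\frac1{4M}\qquad(J<k\le T).\tag{14}$$

Some gate of $V_J$ exceeds $1/4$ at time $T$, so $L_T\ge1/5$. The unit gate does not exceed $1/4$ at time $T-1$, so $L_T\le\frac52L_{T-1}\le1$.

*After time $T$.* We claim that

$$L_k\le(1-5/M)^{-(k-T)}\le2\qquad(T\le k\le T+12m).\tag{15}$$

The second inequality follows from Bernoulli's inequality and $60m/M\le1/2$. For the first, assume (15) for some $k<T+12m$, and let $\bar L=\max(L_k,1)$. Choose $v\in V_J$ with

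$$(1-4/M)/\bar L\le\operatorname{val}(v)\le(1-2/M)/\bar L.$$

Such a gate exists because this interval lies in $(0,1)$ and has length at least $1/M$.

Suppose that $T\le l\le k$ and $|r_v^l-\operatorname{val}(v)|\le1/(2M)$. Since $L_l\le\bar L\le2$, we have $|\xi_v^l|\le1-1/M$. Then (9) gives $|\lambda_v^l-1|=O(\gamma^2M^2)$. Also $|f_v^l|/L_l\le5\delta^2\le\gamma^2$.

Fewer than $M$ such increments in (13) add up to $O(\gamma^2M^3)\le1/(4M)$. Starting from (14), induction on $l$ therefore gives $|r_v^{k+1}-\operatorname{val}(v)|\le1/(2M)$. Feasibility now implies

$$1>\xi_v^{k+1}\ge L_{k+1}(1-5/M)/\bar L,$$

which proves (15) for $k+1$.

*The stall.* By (15) and $L_T\ge1/5$, the product of $1+\alpha_k$ over $T\le k<T+12m$ is at most $10$. Since $\ln(1+\alpha)\ge0.6\alpha$ on $[0,3/2]$, these step sizes sum to less than $4$. In one of the twelve blocks of $m$ consecutive iterations, they sum to at most $1/3$. As $\Gamma\le3/2$, the gap is multiplied over that block by

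$$\prod(1-\alpha_k\Gamma_k)\ge1-\sum\alpha_k\Gamma_k\ge1/2.$$

□

Thus, if such a run satisfies $g_{k+1}\le Cg_k^2$ for all $k$, then $C$ is at least triply exponential in $m$.

The same is true of the constant in the rule $\tau_k=1-\Theta(g_k)$, if $\rho=O(n)$ and the fast run decreases the potential at each step. Indeed, in a stalled iteration the gap keeps half its value, one variable is multiplied by $1-\tau_k$, and no variable grows by more than a factor $O(\sqrt n)$. A decrease in the potential then requires $1-\tau_k\ge e^{-O(n\ln n)}$.

## 6 Conclusion

The polynomial bound of [17] for the gap does not extend to the iterates. With long steps, the approach to the limit can begin exponentially late, even for a central start and short data. For fast runs, the limit is PosSLP-hard to locate, and a long period of superlinear decrease of the gap does not rule out a later stall.

Tütüncü suggests studying the continuous trajectories of the search direction in order to understand convergence to vertices. Our examples show a limitation of that approach. The trajectory through our starting point is the central path, by Proposition 2.4 of [17], and it ends at the analytic center. The vertex reached in Theorem 5.1 is selected by the discrete steps.

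Several questions remain. We have not treated step fractions below $\tau_*$, and we have not excluded the possibility that an exact line search terminates finitely on our problems. We also do not know an upper bound, in terms of the input size, on the time that the rule $\tau_k=1-g_k$ needs to approach its limit.

## 7 Proof of Lemma 4.5

Throughout, directions are considered only at times $k<T$, where (11) is available.

*Layers at rest.* Initially $z_j^0=0$ for all $j\ge0$. Suppose that $j\ge1$ and $z_{j-1}^k=z_j^k=0$. Then (8) and (10) give $y_j^k\le w_k^2y_j^k$. Hence $y_j^k=0$ and $z_j^{k+1}=0$. Induction on $k$ proves that $z_j^k=0$ for $k\le\min(j,T)$.

*The induction.* We prove (a)–(c) by induction on $j$, together with

$$C_j\le w_j,\qquad y_j^k\le4^{k-j}C_j\quad(j<k<T).\tag{16}$$

For layer $0$, put $C_0=\xi_{o_0}^1=\delta-w_1\in[\delta/2,\delta]$. For $k\ge1$,

$$z_0^k\le\delta\le2C_0,\qquad y_0^k\le2w_k\le4\eta_0C_0.\tag{17}$$

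So (a), (b) and (16) hold for $j=0$. Part (c) is not needed for this layer.

Let $j\ge1$. Write $\eta=\eta_{\max(j-2,0)}$, and put $r_u=\xi_u^j/C_{j-1}$ for $u\in V_{j-1}$. By induction, $|r_u|\le2$.

*Step 1: the arguments at time $j$.* At this time the layers $V_j,V_{j+1},\dots$ are at zero. By (b) and (16), the numbers $w_j$, $z_{j-1}^j$ and, if $j\ge2$, $z_{j-2}^j$ are all $O(\eta)$. We claim that for $u\in V_{j-1}$,

$$\dot\xi_u^j=\big(\iota\,r_u+O(\eta)\big)C_{j-1},\qquad\text{where }\iota=0\text{ if }j=1,\ \text{ and }\iota=1\text{ if }j\ge2.\tag{18}$$

For $j=1$ this is (17). For $j\ge2$, all five arguments of every occurrence of $u$ are $O(\eta)$, and their derivatives are bounded. So (9) gives $\lambda_u^j=1+O(\eta)$. Part (c) for layer $j-1$ gives $|f_u^j|\le\eta C_{j-1}$, and (18) follows from (8).

*Step 2: the step at time $j$.* Let $v\in V_j$. All arguments of all occurrences of $v$ are $O(\eta)$, and $\xi_v=0$. Hence the denominator in (8) is $H_j(1+O(\eta))$. For each term of $v$, we also have $U_1=384+O(\eta)$ and $\dot U_1=O(\eta)$.

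The contribution of a term $(\pi,u,u')$ to $F_v-\dot F_v$ is

$$\pi\gamma^5w^2\Big[\Big(\big(1-2\dot w/w\big)U_1-\dot U_1\Big)\xi_u\xi_{u'}-U_1\big(\dot\xi_u\xi_{u'}+\xi_u\dot\xi_{u'}\big)\Big].$$

By (11) and (18), this equals

$$384\,\gamma^5w_j^2C_{j-1}^2\big[(3-2\iota)\,\pi\,r_ur_{u'}+O(\eta)\big].$$

The factor $3-2\iota$ is nonzero. This is the reason for using $w$ twice in (4): with a single copy the factor would be $2-2\iota$.

Since $z_j^j=0$, (8) and (10) give $y_j^j=O(\kappa_jw_j^2C_{j-1}^2)$. Therefore $f_v^{\rm arg}=O(\eta\,\kappa_jw_j^2C_{j-1}^2)$. Using $\alpha_j=1+O(\eta)$, we conclude that

$$\xi_v^{j+1}=(3-2\iota)\,\kappa_jw_j^2C_{j-1}^2\Big[\frac12\sum_{\text{terms of }v}\pi\,r_ur_{u'}+O(\eta)\Big].\tag{19}$$

*Step 3: proof of (a).* For $v=o_j$, the bracket in (19) is $1+O(\eta)$, because $r_{o_{j-1}}=1$. As $4\kappa_j\le1$,

$$\tfrac12\kappa_jw_j^2C_{j-1}^2\le C_j\le w_j^2C_{j-1}^2.\tag{20}$$

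This proves $0<C_j\le\delta^{2^j}$ and $C_j\le w_j$.

Let $\operatorname{err}_j=\max_{v\in V_j}|\xi_v^{j+1}/C_j-\operatorname{val}(v)|$. For $j\le j_0$ it is zero, since the layer contains only its unit gate. For $j>j_0$, divide (19) by the same equation for $o_j$. Since

$$|r_ur_{u'}-\operatorname{val}(u)\operatorname{val}(u')|\le3\operatorname{err}_{j-1}\qquad\text{and}\qquad\eta\le\eta_{j_0-1},$$

we obtain

$$\operatorname{err}_j\le3\operatorname{err}_{j-1}+K_1\eta_{j_0-1}$$

for an absolute constant $K_1\ge1$. This defines $K_1$. The definition is not circular, because the estimates used $\theta$ only through the bound $\theta\le1$. It follows that $\operatorname{err}_j\le K_13^{j-j_0}\eta_{j_0-1}\le\theta$.

*Step 4: proof of (b), (c) and (16).* We use induction on $k>j$. Part (b) holds for $k=j+1$, by (a) and $\theta\le1$. Suppose that it holds at some $k<T$.

The bounds for layer $j-1$ give $z_{j-1}^k+y_{j-1}^k=O(4^{k-j}C_{j-1})$. By (11), $w_k\le\eta_j^{k-j}w_j$. Thus (10) and (20) yield

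$$|f_v^{\rm own}|=O\big((16\eta_j^2)^{k-j}\big)C_j\le\tfrac12\eta_j^{k-j}C_j.$$

From (8) and Lemma 4.2,

$$y_j^k\le1.01\,z_j^k+\tfrac12\eta_jC_j+w_k^2(z_j^k+y_j^k).$$

Together with (b) at time $k$, this gives $y_j^k\le4^{k-j}C_j$, as required in (16). Consequently

$$|f_v^{\rm arg}|\le2(4\eta_j^2)^{k-j}C_j\le\tfrac12\eta_j^{k-j}C_j,$$

which completes (c) at time $k$. Finally,

$$z_j^{k+1}\le z_j^k+\tfrac32y_j^k\le\tfrac12\,4^{k+1-j}C_j.$$

This is (b) at time $k+1$, and both inductions are complete. □

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry*, 2 (2018) 140–178.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen, "On the complexity of numerical analysis," *SIAM Journal on Computing*, 38 (2009) 1987–2006.

[3] D. Bertsimas and X. Luo, "On the worst case complexity of potential reduction algorithms for linear programming," *Mathematical Programming*, 77 (1997) 321–333.

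[4] P. Bürgisser and G. Jindal, "On the hardness of PosSLP," arXiv:2307.08008, 2023.

[5] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," in: *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms* (2015).

[6] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM Journal on Computing*, 39 (2010) 2531–2597.

[7] J. Fearnley and R. Savani, "The complexity of the simplex method," in: *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015).

[8] C. C. Gonzaga and R. A. Tapia, "On the convergence of the Mizuno-Todd-Ye algorithm to the analytic center of the solution set," *SIAM Journal on Optimization*, 7 (1997) 47–65.

[9] M. Iri and H. Imai, "A multiplicative barrier function method for linear programming," *Algorithmica*, 1 (1986) 455–482.

[10] S. Mehrotra, "Quadratic convergence in a primal-dual method," *Mathematics of Operations Research*, 18 (1993) 741–751.

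[11] R. D. C. Monteiro and T. Tsuchiya, "A new iteration-complexity bound for the MTY predictor-corrector algorithm," *SIAM Journal on Optimization*, 15 (2005) 319–347.

[12] M. J. D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming," *Mathematical Programming*, 62 (1993) 153–197.

[13] K. Tanabe, "Centered Newton method for mathematical programming," in: *Lecture Notes in Control and Information Sciences* (Springer, Berlin, 1988) pp. 197–206; M. J. Todd and Y. Ye, "A centered projective algorithm for linear programming," *Mathematics of Operations Research*, 15 (1990) 508–529.

[14] S. P. Tarasov and M. N. Vyalyi, "Semidefinite programming and arithmetic circuit evaluation," *Discrete Applied Mathematics*, 156 (2008) 2070–2078.

[15] T. Tsuchiya, "Quadratic convergence of the Iri-Imai algorithm for degenerate linear programming problems," *Journal of Optimization Theory and Applications*, 87 (1995) 703–726.

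[16] R. H. Tütüncü, "A primal-dual variant of the Iri-Imai algorithm for linear programming," Research Report 98-217, Department of Mathematical Sciences, Carnegie Mellon University, 1998.

[17] R. H. Tütüncü, "Quadratic convergence of potential-reduction methods for degenerate problems," Carnegie Mellon University, version of December 2, 1998.

[18] Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang, "A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming," *Mathematical Programming*, 59 (1993) 151–162.
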